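# Quasi-Polynomial Bounds on the Number of Mini-Batch Steps for Expected Variational Inequalities on Hyperbolic and SPD Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sakai and Iiduka measure the progress of mini-batch Riemannian stochastic gradient descent on a Hadamard manifold by an expected variational inequality. Their bound on the number of steps remains of order $\varepsilon^{-2}$ however large the batch is. We study how far this number can be reduced by an arbitrary algorithm that returns a random point. The objective is smooth and possibly nonconvex, its gradient is bounded, and the inequality is tested on a ball of fixed radius. Let $\varepsilon=n^{-\beta}$, where $n$ is large and $2\le\beta\le n$. On $n$-dimensional hyperbolic space and on the manifold of $n\times n$ symmetric positive definite matrices, the least number of steps over all batch sizes is $n^{\Theta(\log\beta)}$. Thus, in contrast to Euclidean space, no bound polynomial in $n$ and $\log(1/\varepsilon)$ is possible. The lower bound holds even for randomized algorithms with exact gradients. The upper bound extends to every Hadamard manifold, with a constant depending on the manifold. Only oracle calls are counted.

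## 1. Introduction

Hyperbolic spaces and symmetric positive definite (SPD) manifolds are two of the Hadamard manifolds most used in machine learning. The former are used to embed hierarchies [17], and the latter to process covariance and diffusion data [19]. The standard method for stochastic problems on them is Bonnabel's Riemannian stochastic gradient descent (RSGD) [3].

Sakai and Iiduka [21] analyzed mini-batch RSGD for objectives that need be neither convex nor $L$-smooth. Their performance measure is

$$
V_k(x):=\mathbb E\left[\left\langle \operatorname{grad}f(x_k),-\mathrm{Exp}_{x_k}^{-1}(x)\right\rangle\right].\tag{1.1}
$$

Under boundedness assumptions on the curvature, the gradients and the iterates, they bound the number of steps $K$ after which the average of $V_0(x),\dots,V_{K-1}(x)$ is at most $\varepsilon$ [21, Theorems 3.8–3.10]. The bound decreases with the batch size $b$, but levels off at order $\varepsilon^{-2}$. We ask where the number of steps levels off for the best algorithm.

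In $\mathbb R^n$, it is at most polynomial in $n$ and $\log(1/\varepsilon)$. Nemirovski, Onn and Rothblum [16] showed that cutting-plane methods produce weights on their iterates that make the weighted version of (1.1) small. Zhang et al. [23] named this problem the *expected variational inequality*. Building on Papadimitriou and Roughgarden [18], they solved it in polynomial time for arbitrary bounded operators, even when $x$ is replaced by a linear function of $x_k$.

Cutting planes also work for geodesically convex minimization. Rusciano [20] gave a centerpoint method on Hadamard manifolds. Criscitiello, Martínez-Rubio and Boumal [10] gave an ellipsoid method on hyperbolic space, and [24] treats locally symmetric manifolds. Lower bounds caused by negative curvature were initiated by Hamilton and Moitra [12] and developed by Criscitiello and Boumal [7, 9]. Wu et al. [22] and Criscitiello [6] proved that the subgradient method, with its rate $\varepsilon^{-2}$, is optimal among deterministic methods when the dimension is proportional to the number of steps. On a ball of fixed radius, all these lower bounds are compatible with a number of steps polynomial in $n$ and $\log(1/\varepsilon)$.

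We show that for (1.1) such a polynomial bound fails on hyperbolic and SPD manifolds, whereas a quasi-polynomial bound holds. We assume that $\|\operatorname{grad}f\|\le1$, let $x$ range over a ball of fixed radius, and allow the algorithm to choose the distribution of its output. For large $n$ and $n^{-n}\le\varepsilon\le n^{-2}$, the least number of steps over all batch sizes is

$$
n^{\Theta(\log\beta)},\qquad \beta:=\frac{\log(1/\varepsilon)}{\log n}
$$

(Theorem 3.7). For example, accuracy $2^{-n}$ takes $n^{\Theta(\log n)}$ steps on hyperbolic space $\mathbb H^n$ and $O(n^2)$ steps in $\mathbb R^n$. The fixed radius may be arbitrarily small. Table 1 compares the results.

**Table 1.** Steps needed for accuracy $\varepsilon=n^{-\beta}$ on a ball of fixed radius, with bounded gradients that are exact or averaged over a sufficiently large batch.

| Result | Setting | Criterion | Steps |
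|---|---|---|---|
| [21] | RSGD; bounded curvature and iterates | average of (1.1) | $O(\varepsilon^{-2})$ |
| [16, 23] | $\mathbb R^n$ | (1.1) at a random point | $\mathrm{poly}(n,\log\frac1\varepsilon)$ |
| [10] | $\mathbb H^n$; convex $f$ | function value | $\mathrm{poly}(n,\log\frac1\varepsilon)$ |
| Theorem 3.2 | Hadamard, dimension $n$; $\beta\ge2$; $\Lambda$ from Lemma 2.1 | (1.1) at a random point | $(\Lambda n\log\frac1\varepsilon)^{O(\log\beta)}$ |
| Theorem 3.7 | $\mathbb H^n$ or $\mathcal S^n_{++}$; large $n$; $2\le\beta\le n$ | (1.1) at a random point | $n^{\Theta(\log\beta)}$ |

Both bounds start from the fact that an average of (1.1) over $x$ pairs $\operatorname{grad}f$ with the gradient of a Riemannian centroid objective. In $\mathbb R^n$, these objectives are translates of one quadratic, up to constants. On $\mathbb H^n$, they form an infinite-dimensional family, which is rich enough to encode a long search. They are still nearly quadratic on small balls, and this gives a recursive algorithm of depth $\lceil\log_2\beta\rceil$.

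Section 2 defines the problem and collects three lemmas. Section 3 proves the upper and lower bounds and combines them. Section 4 lists the remaining questions.

## 2. Mathematical Preliminaries

Throughout, $M$ is a Hadamard manifold with distance $d$, exponential map $\mathrm{Exp}$ and closed balls $B(x,r)$. Parallel transport along a geodesic is written $\Gamma$. The space $\mathbb H^n$ has curvature $-1$, and the SPD manifold $\mathcal S^n_{++}$ has the metric $\operatorname{tr}(XP^{-1}YP^{-1})$ at $P$. We use that the distance to a closed convex subset of $M$ is convex and that the projection onto such a subset is nonexpansive [4, Chapter II.2].

### 2.1 Riemannian stochastic optimization problem

Fix $o\in M$, $D>0$ and $\sigma\ge0$. Let $\mathcal F$ be the class of smooth functions $f:M\to\mathbb R$ that are bounded below and satisfy $\|\operatorname{grad}f\|\le1$. An algorithm accesses $f$ through a stochastic first-order oracle (SFO) under two conditions.

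- **(C1)** At a point $x$, the SFO returns a fresh random tangent vector with mean $\operatorname{grad}f(x)$ and variance at most $\sigma^2$.
- **(C2)** In step $k=0,\dots,K-1$, the algorithm chooses $x_k$ and receives $b$ independent answers at $x_k$. It then outputs $x_K$, with $\mathbb E[d(o,x_K)]<\infty$. Each point is a measurable function of the earlier answers and a random seed.

The algorithm achieves an *$\varepsilon$-approximation* if

$$
V_K(x)\le\varepsilon\quad\text{for all }x\in B(o,D).
$$

The average used in [21] is the case in which $x_K$ is drawn uniformly from $x_0,\dots,x_{K-1}$. Our lower bound therefore covers that average. Our upper bound uses unequal probabilities.

Let $K^\star(\varepsilon,b)$ be the least $K$ for which some algorithm achieves an $\varepsilon$-approximation for every $f\in\mathcal F$ and every SFO satisfying (C1).

For a probability measure $\nu$ on $B(o,D)$, define the *centroid objective* [14]

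$$
\phi_\nu(x):=\frac12\int d(x,z)^2\,d\nu(z).
$$

Since $\operatorname{grad}\phi_\nu(x)=-\int\mathrm{Exp}_x^{-1}(z)\,d\nu(z)$, we have

$$
\int V_K(z)\,d\nu(z)=\mathbb E\left[\langle\operatorname{grad}f(x_K),\operatorname{grad}\phi_\nu(x_K)\rangle\right].\tag{2.1}
$$

### 2.2 Useful lemmas

The first lemma records standard derivative bounds.

**Lemma 2.1.** *There is $\Lambda\ge2D+2$ such that, on $B(o,D+1)$, for all $\nu$ and all unit vectors $w$,*

$$
I\preceq\operatorname{Hess}\phi_\nu\preceq\Lambda I,\qquad\|\nabla_w\operatorname{Hess}\phi_\nu\|\le\Lambda .
$$

*If $M$ is a symmetric space with sectional curvature at least $\kappa$, then $\Lambda$ can be chosen to depend only on $\kappa$ and $D$.*

*Proof.* It suffices to treat a point mass at $z$. The lower bound is the Hessian comparison theorem. The upper bounds follow from the smoothness of $d^2$ and compactness.

Suppose that $M$ is symmetric. Put $u=\mathrm{Exp}_x^{-1}(z)$, so that $\|u\|\le2D+1$. Let $R_u=-R(\cdot,u)u$, so that $0\preceq R_u\preceq|\kappa|\|u\|^2I$. The curvature tensor is parallel, and solving the Jacobi equation gives

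$$
\operatorname{Hess}\phi_\nu=\sqrt{R_u}\coth\sqrt{R_u}=I+2\sum_{j\ge1}R_u(R_u+\pi^2j^2I)^{-1}.
$$

Hence $\|\operatorname{Hess}\phi_\nu\|\le1+|\kappa|\|u\|^2/3$. Differentiating the resolvents gives

$$
\|\nabla_w\operatorname{Hess}\phi_\nu\|\le\tfrac13\|\nabla_wR_u\|\le\tfrac23|\kappa|\|u\|\|\nabla_wu\|,
$$

and $\nabla_wu=-\operatorname{Hess}\phi_\nu[w]$. ∎

The second lemma is the center-of-gravity method with an accuracy certificate in the sense of [16].

**Lemma 2.2.** *Let $\Theta_1\subset\mathbb R^{\bar n}$ be a convex body, let $0<s<1$, and put $T=\lceil3\bar n\log(1/s)\rceil$. For $t=1,\dots,T$, let $L_t$ be an affine function that vanishes at the center of gravity of $\Theta_t$ and satisfies $|L_t|\le C$ on $\Theta_1$. Put $\Theta_{t+1}=\Theta_t\cap\{L_t\ge0\}$. Then some probability vector $(p_t)$ satisfies $\sum_tp_tL_t\le Cs/(1-s)$ on $\Theta_1$.*

*Proof.* We may assume that no $L_t$ is identically zero. By Grünbaum's theorem [11], each cut retains at most the fraction $1-1/e$ of the volume. Thus $\operatorname{vol}\Theta_{T+1}<s^{\bar n}\operatorname{vol}\Theta_1$.

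If some $\theta\in\Theta_1$ had $\min_tL_t(\theta)\ge Cs/(1-s)$, then $(1-s)\theta+s\Theta_1$ would be contained in $\Theta_{T+1}$. This contradicts the volume bound. The minimax theorem now gives $(p_t)$. ∎

The third lemma is where negative curvature enters the lower bound. We identify $\mathbb H^n$ with the open unit ball with metric $4|dy|^2/(1-|y|^2)^2$. For a unit vector $\omega$, let $z_\omega=\tanh(D/2)\,\omega$, which is at distance $D$ from the origin. The uniform probability measure on the unit sphere is written $d\omega$.

**Lemma 2.3.** *Let $n\ge3$. For each $k\ge0$, there is a smooth function $\lambda_k$ such that every homogeneous harmonic polynomial $P$ of degree $k$ on $\mathbb R^n$ satisfies*

$$
\frac12\int d(y,z_\omega)^2P(\omega)\,d\omega=\lambda_k(|y|)P(y).
$$

*Moreover, the following hold with a constant $C_D$ depending only on $D$.*

1. *The derivatives of $\lambda_k$ of order at most three are bounded by $C_D^{k+1}(k+3)!$ on $[0,1/2]$.*
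2. *$|\lambda_k(0)|\ge(C_Dn)^{-k}$ for $1\le k\le n$.*
3. *$\lambda_0'(0)=0$ and $c_0:=\lambda_0''(0)\ge4$.*

*Proof.* Put $g(t)=\frac12(\operatorname{arcosh}t)^2$. Then $g'(t)=\int_0^\infty(t+\cosh v)^{-1}dv$. For $k\ge1$ and $t\ge1$, it follows that

$$
g^{(k)}(t)=(-1)^{k-1}(k-1)!\int_0^\infty\frac{dv}{(t+\cosh v)^k},\qquad|g^{(k)}(t)|\le(k-1)!.\tag{2.2}
$$

If $|y|=r$ and $\langle y,\omega\rangle=r\xi$, the hyperbolic law of cosines gives

$$
\cosh d(y,z_\omega)=t(r,\xi):=\frac{(1+r^2)\cosh D-2r\xi\sinh D}{1-r^2}.
$$

The Funk–Hecke and Rodrigues formulas [1, Chapter 2] state that, for a smooth function $h$ and a unit vector $u$,

$$
\int h(\langle u,\omega\rangle)P(\omega)\,d\omega=\frac{\mathbb E[h^{(k)}(\xi)]}{\prod_{i=0}^{k-1}(n+2i)}P(u),
$$

where $\xi\in[-1,1]$ has density proportional to $(1-\xi^2)^{k+(n-3)/2}$. The identity therefore holds with

$$
\lambda_k(r)=\left(\frac{-2\sinh D}{1-r^2}\right)^k\frac{\mathbb E[g^{(k)}(t(r,\xi))]}{\prod_{i=0}^{k-1}(n+2i)}.
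$$

Differentiating this formula and using (2.2) proves the first property. Restricting the integral in (2.2) to $[0,1]$ gives $|g^{(k)}(\cosh D)|\ge(\cosh D+\cosh1)^{-k}$, which proves the second.

Finally, $\lambda_0(|y|)$ is a rotation-invariant centroid objective. Its gradient vanishes at the origin, and its Hessian there dominates the metric $4I$. ∎

For the Euclidean distance, the corresponding functions $\lambda_k$ vanish for all $k\ge2$.

## 3. Number of Steps for an ε-Approximation on a Hadamard Manifold

### 3.1 Upper bound

Call $v\in T_xM$ a *cut of depth $\rho$ for $\phi$* if $\|v\|\le1$ and $\langle v,\operatorname{grad}\phi(x)\rangle>\rho$. The next lemma turns cuts of depth $\Lambda\rho^2$ into one cut of depth $\rho$, without knowledge of $\phi$. It cuts in a space of affine maps, an idea used in [23].

**Lemma 3.1.** *Let $n=\dim M$, $0<\rho\le1$ and $B(x,\rho)\subset B(o,D+1)$. There is a procedure that requests tangent vectors of norm at most one at no more than $\lceil6n^2\log(5/\rho)\rceil$ points of $B(x,\rho)$, and returns $v\in T_xM$ with $\|v\|\le1$. For every $\nu$, if all the answers are cuts of depth $\Lambda\rho^2$ for $\phi_\nu$, then $v$ is a cut of depth $\rho$ for $\phi_\nu$.*

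*Proof.* Let $\Theta_1$ consist of the pairs $(g,H)$ in which $g\in T_xM$ has norm at most $\rho$ and $H$ is a symmetric operator with $I\preceq H\preceq\Lambda I$. Its dimension is at most $2n^2$.

Given the center of gravity $(g_t,H_t)$ of $\Theta_t$, put $u_t=-H_t^{-1}g_t$, so that $\|u_t\|\le\rho$. Request a vector at $\mathrm{Exp}_x(u_t)$, and transport it to a vector $v_t\in T_xM$. The linear function

$$
L_t(g,H):=\langle v_t,g+Hu_t\rangle
$$

vanishes at $(g_t,H_t)$ and is bounded in absolute value by $2\Lambda\rho$ on $\Theta_1$. Lemma 2.2 with $s=\rho/5$ gives weights with $\sum_tp_tL_t\le\Lambda\rho^2/2$ on $\Theta_1$. Put $w=\sum_tp_tv_t$. Return $v=w/\|w\|$, or $v=0$ if $w=0$.

Suppose that all the answers are cuts of depth $\Lambda\rho^2$ for $\phi_\nu$. Let $g$ and $H$ be the gradient and Hessian of $\phi_\nu$ at $x$. Lemma 2.1 gives

$$
\|\Gamma\operatorname{grad}\phi_\nu(\mathrm{Exp}_x(u_t))-g-Hu_t\|\le\Lambda\rho^2/2 .
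$$

Hence $L_t(g,H)>\Lambda\rho^2/2$ for all $t$. Since $(\rho v,H)\in\Theta_1$,

$$
0<\sum_tp_t\bigl(L_t(g,H)-L_t(\rho v,H)\bigr)=\langle w,g\rangle-\rho\|w\|.
$$

Thus $w\ne0$ and $\langle v,g\rangle>\rho$. ∎

Applying Lemma 3.1 recursively gives the upper bound.

**Theorem 3.2.** *Let $M$ be a Hadamard manifold of dimension $n\ge2$, and let $\varepsilon=n^{-\beta}$ with $\beta\ge1$. With $\Lambda$ as in Lemma 2.1, put*

$$
K:=\lceil\Lambda^5n^2\rceil\,\bigl\lceil6n^2\log(5\Lambda/\varepsilon)\bigr\rceil^{\lceil\log_2\beta\rceil}.
$$

*If $b\ge4\Lambda^2\sigma^2K/\varepsilon^2$, then $K^\star(\varepsilon,b)\le K$.*

*Proof.* Let $J=\lceil\log_2\beta\rceil$ and $\rho_j=n^{-2^j}/\Lambda$. Then

$$
\rho_{j+1}=\Lambda\rho_j^2,\qquad\sum_j\rho_j\le1,\qquad\rho_J\le\varepsilon/2,\qquad\rho_j\ge\varepsilon/\Lambda\quad(j<J).
$$

Routine $J$ draws a batch at the given point and projects its mean onto the unit ball of the tangent space. For $j<J$, routine $j$ is the procedure of Lemma 3.1 with radius $\rho_j$, its requests being answered by routine $j+1$.

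Starting from $z_0=o$, perform $\lceil\Lambda^5n^2\rceil$ iterations of

$$
z_{i+1}=\operatorname{proj}_{B(o,D)}\mathrm{Exp}_{z_i}(-\rho_0v_i/\Lambda),
$$

where $v_i$ is returned by routine $0$ at $z_i$. All requests lie in $B(o,D+1)$, and routine $J$ is called at most $K$ times. Denote its points by $x_k$ and its answers by $g_k$.

Suppose that, for some $\nu$, every $g_k$ is a cut of depth $\rho_J$ for $\phi_\nu$. By Lemma 3.1 and induction, every $v_i$ is a cut of depth $\rho_0$. Projection onto $B(o,D)$ does not increase $\phi_\nu$, so

$$
\phi_\nu(z_{i+1})<\phi_\nu(z_i)-\frac{\rho_0^2}{2\Lambda}=\phi_\nu(z_i)-\frac1{2\Lambda^3n^2}.
$$

The total decrease exceeds $\Lambda^2/2$. This is impossible, because $\phi_\nu\ge0$ and $\phi_\nu(o)\le D^2/2$.

Therefore $\min_k\langle g_k,\operatorname{grad}\phi_\nu(x_k)\rangle\le\varepsilon/2$ for every $\nu$. By the minimax theorem, some probability vector $(p_k)$ satisfies

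$$
\sum_kp_k\langle g_k,-\mathrm{Exp}_{x_k}^{-1}(x)\rangle\le\varepsilon/2\quad\text{for all }x\in B(o,D).
$$

This condition involves only observed data. Choose such a vector of least norm, and output $x_k$ with probability $p_k$.

Projecting the batch mean does not increase its error, and $d(x_k,x)\le\Lambda$. Hence

$$
V_K(x)\le\frac\varepsilon2+\Lambda\,\mathbb E\Bigl[\max_k\|g_k-\operatorname{grad}f(x_k)\|\Bigr]\le\frac\varepsilon2+\Lambda\sigma\sqrt{K/b}\le\varepsilon .\qquad∎
$$

### 3.2 Construction of a hard centroid objective

By (2.1), it suffices to construct $f$ and $\nu$ such that the gradients of $f$ and $\phi_\nu$ are positively correlated wherever the algorithm is likely to go.

The construction is a counter with $\ell$ digits in base $q$. Each digit has its own block of coordinates and its own length scale. Advancing the counter requires a new random direction, and each step reveals at most one. The inner blocks are reused whenever an outer digit changes, so $q^\ell$ stages fit into dimension polynomial in $q$. The objective $\phi_\nu$ permits this reuse by moving the target of each block according to the outer digits.

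Hiding a long path in a small space goes back to Hirsch, Papadimitriou and Vavasis [13]. Revealing directions one at a time follows Nemirovski [15] and Carmon et al. [5].

In Sections 3.2 and 3.3, we assume the following.

**Assumption 3.1.** The integers $q$ and $\ell\ge1$ satisfy $8^\ell\le q$. The manifold $M$ has sectional curvature at least $\kappa$ and contains a totally geodesic copy of $\mathbb H^{q^{18}}$ through $o$. The integer $q$ exceeds a sufficiently large threshold depending only on $\kappa$ and $D$.

Set

$$
m=q^{16},\quad\delta=q^{-2},\quad\gamma=q^{-7},\quad\eta=q^{-A\ell},\quad s_j=\eta^{4^{j-1}},\quad s=s_\ell ,
$$

and note that

$$
s_j=\eta\prod_{t<j}s_t^3.\tag{3.1}
$$

We write $X\lesssim X'$ if $X\le q^{C\ell}X'$ for an absolute constant $C$ independent of $A$. We fix the absolute constant $A\ge10$ so large that each of the finitely many estimates $X\lesssim\sqrt\eta$ below implies $X\le q^{-10}$.

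**Coordinates.** Let $Y_j$ be the orthogonal sum of $q$ copies of $\mathbb R^m$, numbered $0,\dots,q-1$, and a line with unit vector $u_j$. The space $Y=Y_1\oplus\dots\oplus Y_\ell$ has dimension at most $q^{18}$. We identify its open unit ball with a totally geodesic hyperbolic submanifold $N\subset M$, with $o$ as the origin. On $Y$, the symbols $|\cdot|$, $\langle\cdot,\cdot\rangle$ and $\nabla$ are Euclidean.

Let $w_j(y)$ be the orthogonal projection of $y$ onto $Y_j\oplus\dots\oplus Y_\ell$, divided by $s_j$.

**Directions.** A *node* is a word $\tau$ of length $|\tau|\le\ell$ in the letters $0,\dots,q-1$. Its prefix of length $t$ is $\tau|t$. For each node $\tau i$ of length $j$, choose a unit vector $a_{\tau i}$ in the $i$-th copy of $\mathbb R^m$ in $Y_j$. The choice is *incoherent* if $|\langle a_\tau,a_{\tau'}\rangle|\le\gamma$ whenever $\tau\ne\tau'$. With $a_{\tau q}:=0$, put

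$$
c_{\tau i}=\sum_{k\le i}a_{\tau k},\qquad h_\tau=c_{\tau(q-1)},\qquad e_{\tau i}=a_{\tau i}-a_{\tau(i+1)}.
$$

Then $\langle e_{\tau i},c_{\tau k}\rangle$ equals one if $i=k$ and zero otherwise. We say that $y$ is *near $\tau$* if

$$
|y|\le2\sqrt\eta\quad\text{and}\quad|w_t(y)-c_{\tau|t}|\le2\delta\quad(1\le t\le|\tau|).
$$

**The measure.** Put $S(Z)=3Z^2-2Z^3$. For a node $\tau$ of length $j\ge1$, put

$$
Z_\tau(y)=\langle e_\tau,y\rangle+\sqrt{-1}\,|e_\tau|\langle u_j,y\rangle .
$$

Consider the polynomial

$$
\sum_{j=1}^\ell\ \sum_{|\tau|=j-1}s_j\langle h_\tau,y\rangle\prod_{t<j}\operatorname{Re}S\bigl(Z_{\tau|t}(y)/s_t\bigr).
$$

Expanding each $S$ writes it as a sum of at most $(2q)^\ell$ terms

$$
P(y)=c\,s_j\langle h_\tau,y\rangle\prod_{t<j}\operatorname{Re}\Bigl[\bigl(Z_{\tau|t}(y)/s_t\bigr)^{k_t}\Bigr],\qquad k_t\in\{2,3\},\quad|c|\le3^\ell.\tag{3.2}
$$

We call $j$ the *level* of $P$. The real and imaginary parts of $Z_\tau$ have orthogonal gradients of equal length, so each factor in (3.2) is harmonic. Different factors depend on different blocks. Thus $P$ is harmonic and homogeneous, of degree between $1$ and $3\ell$.

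Apply Lemma 2.3 to $N$. Let $\nu$ be the image under $\omega\mapsto z_\omega$ of

$$
\left(1-c_0\sum_P\frac{P(\omega)}{\lambda_{\deg P}(0)}\right)d\omega,\tag{3.3}
$$

and write $\phi=\phi_\nu$.

**Lemma 3.3.** *For every choice of directions, $\nu$ is a probability measure and $\|\operatorname{grad}\phi(o)\|\le\sqrt\eta/2$. There is also a function $\mu\ge3$ on $\{|y|\le2\sqrt\eta\}$ with the following property. Let $\partial$ denote differentiation along $-\nabla\phi/\mu$. If the directions are incoherent and $y$ is near a node $\tau$ of length $j-1<\ell$, then*

$$
|\partial w_j-(h_\tau-w_j)|\le\delta/10\quad\text{at }y.\tag{3.4}
$$

*Proof.* By (3.1), we have $|P(y)|\lesssim\eta|y|$ and $|\nabla P(y)|\lesssim\eta$ for $|y|\le1$. By Lemma 2.3, the density in (3.3) differs from one by $\lesssim\eta$. Each $P$ has mean zero, so $\nu$ is a probability measure.

Put $\tilde\lambda_P=\lambda_{\deg P}/\lambda_{\deg P}(0)$. On $N$, Lemma 2.3 gives

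$$
\phi(y)=\lambda_0(|y|)-c_0\sum_P\tilde\lambda_P(|y|)P(y).
$$

Consequently,

$$
\nabla\phi=\mu y-c_0\sum_P\tilde\lambda_P(|y|)\nabla P,\qquad\mu(y):=\frac{\lambda_0'(|y|)}{|y|}-c_0\sum_P\tilde\lambda_P'(|y|)\frac{P(y)}{|y|},
$$

with $\mu(0):=c_0$. Since $\nu$ is supported on $N$, the gradient of $\phi$ at a point of $N$ is tangent to $N$. Thus $\|\operatorname{grad}\phi(o)\|\lesssim\eta$, which proves the bound at $o$.

For $|y|\le2\sqrt\eta$, Lemma 2.3 gives $|\mu-c_0|\lesssim\sqrt\eta$ and $|\tilde\lambda_P-1|\lesssim\sqrt\eta$. Hence $\mu\ge3$, and

$$
\partial w_j=-w_j+\sum_P(1+\epsilon_P)\,w_j(\nabla P),\qquad|\epsilon_P|\lesssim\sqrt\eta.\tag{3.5}
$$

Let $y$ be near $\tau$. Then $|w_t|\le2\sqrt q$ for $t<j$, so in every term (3.2) the factors with $t<j$ have product $\lesssim1$ in absolute value. We distinguish three kinds of terms.

- A term of level less than $j$ has $w_j(\nabla P)=0$.
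- In a term of level $i>j$, the remaining factors have total degree at least three. Their scale factor is $s_i\prod_{j\le t<i}s_t^{-k_t}$, which is at most $s_j$ by (3.1). Hence $|w_j(\nabla P)|\lesssim|y|^2\lesssim\eta$.
- Each term of level $j$ has $|w_j(\nabla P)|\lesssim1$, and these vectors sum to

$$
\sum_{|\tau'|=j-1}h_{\tau'}\prod_{t<j}\operatorname{Re}S\bigl(Z_{\tau'|t}(w_t)\bigr).\tag{3.6}
$$

The number $Z_{\tau'|t}(c_{\tau|t})$ equals one if $\tau'|t=\tau|t$. Otherwise, by incoherence, it has modulus at most $2\gamma$. Therefore $Z_{\tau'|t}(w_t)$ is within $2\sqrt2\,\delta+2\gamma\le3\delta$ of one or zero, respectively. Since $1-S(Z)=S(1-Z)$, the corresponding factor in (3.6) is within $30\delta^2$ of one or zero.

The coefficient of $h_\tau$ in (3.6) is thus $1+O(\ell\delta^2)$. Group the other words $\tau'$ by the first position at which they differ from $\tau$. Their coefficients have total absolute value at most

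$$
(1+30\delta^2)^\ell\sum_{i\ge1}(30q\delta^2)^i=O(q\delta^2).
$$

All the vectors $h_{\tau'}$ have norm $\sqrt q$. Hence (3.6) differs from $h_\tau$ by $O(q^{3/2}\delta^2)=O(\delta/\sqrt q)$. The other errors in (3.5) total $\lesssim\sqrt\eta$, and (3.4) follows for large $q$. ∎

### 3.3 Lower bound

We now build a function $\Pi$ that records the progress of the counter and increases along $-\nabla\phi$.

A *leaf* is a node of length $\ell$. The *number* of a node is obtained by padding it with zeros on the right to length $\ell$ and reading it in base $q$. For $1\le p<q^\ell$, exactly one node with nonzero last letter has number $p$. Denote its direction by $a^{(p)}$.

We say that $y$ *misses* $a^{(p)}$ if $\langle a^{(p)},y\rangle\le\gamma|y'|$, where $y'$ is the component of $y$ in the copy of $\mathbb R^m$ containing $a^{(p)}$.

Fix two smooth functions.

- The function $\chi:\mathbb R\to[0,1]$ is nondecreasing, vanishes on $(-\infty,0]$, equals one on $[1,\infty)$, and satisfies $\chi'\ge1$ on $[1/4,3/4]$.
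- The function $\psi:[0,\infty)\to(0,1]$ is nonincreasing, equals one on $[0,1/2]$, and equals $1/(2t)$ for $t\ge1$.

We define functions $\Pi_\tau:Y\to[0,1]$, starting from the leaves. For the last leaf, let $\Pi_\tau=1$. For a leaf with number $p<q^\ell-1$, let

$$
\Pi_\tau=\chi\bigl(\tfrac12+\langle a^{(p+1)},w_j\rangle\bigr),\qquad\text{where }a^{(p+1)}\in Y_j .
$$

For a node $\tau$ of length $j-1<\ell$, put

$$
\theta_{\tau i}=\frac{\langle a_{\tau i},w_j\rangle}{\gamma}-|w_j|^2\quad(i\ge1),\qquad R_i=\frac{|w_j-c_{\tau i}|}{\delta},
$$

$$
U_0=1,\qquad U_i=\chi(\theta_{\tau i}-1)\quad(i\ge1),\qquad W_i=\prod_{k>i}\chi(3-\theta_{\tau k}),
$$

and define

$$
E_i=\tfrac12\psi(R_i)+\tfrac12\chi(2-R_i)\Pi_{\tau i},\qquad\Pi_\tau=\frac1q\sum_{i=0}^{q-1}\bigl(1-W_i+W_iU_iE_i\bigr).\tag{3.7}
$$

Here $U_i$ indicates that the digit has reached $i$, and $W_i$ indicates that it has not passed $i$. The functions $\Pi_\tau$ are smooth, because $\psi(R_i)$ and $\chi(2-R_i)$ are constant near $R_i=0$. Let $\Pi$ be the function attached to the empty word.

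**Lemma 3.4.** *The function $\Pi$ has the following properties.*

1. *$|\nabla\Pi|\le s^{-3}$ on $N$.*
2. *For $0\le k\le q^\ell-2$, there is a smooth function $\Pi^{(k)}$ determined by $a^{(1)},\dots,a^{(k+1)}$ and the directions $a_{\tau0}$. It agrees with $\Pi$ on a neighborhood of every point that misses all $a^{(p)}$ with $p>k$.*
3. *If the directions are incoherent, $|y|\le2\sqrt\eta$, and $y$ misses $a^{(q^\ell-1)}$, then $\partial\Pi(y)\ge s^2$.*

*Proof.* On $N$, the gradients of $\theta_{\tau i}$, $\psi(R_i)$, $\chi(2-R_i)$ and the leaf functions are $O(s^{-2})$. By (3.7),

$$
|\nabla\Pi_\tau|\le O(qs^{-2})+\tfrac12\max_i|\nabla\Pi_{\tau i}|.
$$

This proves the first property.

If $y$ misses $a_{\tau i}$, then

$$
\theta_{\tau i}(y)\le|w_j|-|w_j|^2\le1/4.\tag{3.8}
$$

Define $\Pi^{(k)}$ by replacing $\theta_{\tau i}$ with zero whenever the number of $\tau i$ exceeds $k$. For such a node, $U_i$ becomes zero, so $E_i$ and the whole subtree drop out. The remaining nodes have numbers at most $k$, and the remaining leaves use no direction beyond $a^{(k+1)}$. Formula (3.7) takes the same value for all $\theta_{\tau i}\le1$. Together with (3.8), this proves the second property.

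For the third property, we first show by induction from the leaves that

$$
\partial\Pi_\tau(y)\ge0\quad\text{whenever }y\text{ is near }\tau.\tag{3.9}
$$

This is clear for the last leaf. Let $\tau$ be another leaf, with number $p$. Then $a^{(p+1)}=a_{\tau'(i+1)}$ for some prefix $\tau'i$ of $\tau$, of length $j$. Since $y$ is near $\tau'i$, we have $|\langle a^{(p+1)},w_j\rangle|\le2\delta$. Applying (3.4) at $\tau'$ gives

$$
\partial\Pi_\tau\ge1-2\delta-\delta/10\ge1/2.\tag{3.10}
$$

Now let $|\tau|=j-1<\ell$. Write $w=w_j$ and $\partial w=h-w$, so that $|h-h_\tau|\le\delta/10$. If $\theta_{\tau i}\le3$, then

$$
\begin{aligned}
\gamma\,\partial\theta_{\tau i}&=\langle a_{\tau i},h\rangle-\langle a_{\tau i},w\rangle-2\gamma\langle w,h\rangle+2\gamma|w|^2\\
&\ge1-\delta/10-3\gamma+\gamma|w-h|^2-\gamma|h|^2>0 .
\end{aligned}
$$

Hence $\partial U_i\ge0$ and $\partial W_i\le0$ for all $i$.

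Suppose that $W_i>0$ and $R_i\ge1/2$, and put $v=w-c_{\tau i}$. Then $|v|\ge\delta/2$, and $\theta_{\tau k}<3$ for all $k>i$. For large $q$, we obtain

$$
\begin{aligned}
\langle v,\partial w\rangle&=\langle v,h-h_\tau\rangle+\sum_{k>i}\langle a_{\tau k},w\rangle-|v|^2\\
&\le\tfrac15|v|^2+q\gamma\,(3+2q+2|v|^2)-|v|^2\le-\tfrac12|v|^2 .
\end{aligned}
$$

In other words,

$$
\partial R_i\le-R_i/2\quad\text{if }W_i>0\text{ and }R_i\ge1/2.\tag{3.11}
$$

If $\chi(2-R_i)>0$, then $y$ is near $\tau i$, and the induction hypothesis applies to $\Pi_{\tau i}$. With (3.11), this shows that $\partial E_i\ge0$ whenever $W_i>0$. Thus every term of

$$
\partial\Pi_\tau=\frac1q\sum_i\bigl(-(1-U_iE_i)\,\partial W_i+W_iE_i\,\partial U_i+W_iU_i\,\partial E_i\bigr)
$$

is nonnegative, which proves (3.9).

To obtain a positive bound, descend from the empty word. At a node $\tau$ that $y$ is near, let $i$ be the largest positive index with $\theta_{\tau i}\ge2$, or let $i=0$ if there is none. Then $U_i=W_i=1$, so $\partial\Pi_\tau\ge\partial E_i/q$.

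- If $R_i\ge1$, then (3.11) and $R_i\le1/(\delta s)$ give $\partial E_i\ge1/(8R_i)\ge\delta s/8$, and we stop.
- If $R_i<1$, then $y$ is near $\tau i$ and $\partial E_i\ge\partial\Pi_{\tau i}/2$. We continue with $\tau i$.

By (3.8), the descent cannot reach the last leaf. At any other leaf, (3.10) applies. In every case,

$$
\partial\Pi\ge(2q)^{-\ell}\delta s/4\ge s^2.\qquad∎
$$

It remains to turn $\Pi$ into a function on $M$. We compose it with the projection onto $N$ and add distance penalties. A related lifting for convex functions appears in [6, Section 5].

Let $\operatorname{pr}$ be the projection onto $N$, and put $r=d(o,\cdot)$ and $r_N=d(\cdot,N)$. The normal exponential map of $N$ is a diffeomorphism, so $\operatorname{pr}$ is smooth and $r_N$ is smooth off $N$. With $\Xi(t)=\int_0^t\chi(t'-1)\,dt'$, define

$$
F=\sqrt\eta\;\Xi\!\left(\frac r{\sqrt\eta}\right)+s^6\,\Xi\!\left(\frac{r_N}{s^6}\right)-\chi\!\left(3-\frac r{\sqrt\eta}\right)\chi\!\left(3-\frac{r_N}{s^6}\right)\Pi\circ\operatorname{pr},\qquad f=s^7F.\tag{3.12}
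$$

For a function $u$ on $M$, write $\mathcal Du=\langle\operatorname{grad}u,\operatorname{grad}\phi\rangle$, using the metric of $M$.

**Lemma 3.5.** *For every choice of directions, $f\in\mathcal F$ and $\mathcal Df\ge-(D+1)$ on $M$. If the directions are incoherent and $\operatorname{pr}(x)$ misses $a^{(q^\ell-1)}$, then $\mathcal Df(x)\ge s^{13}$.*

*Proof.* The function $F$ is smooth and at least $-1$. By Lemma 3.4, its gradient has norm $O(s^{-6})\le s^{-7}$. Thus $f\in\mathcal F$.

Since $\operatorname{Hess}\phi\succeq I$, we have $\mathcal Dr\ge r-\|\operatorname{grad}\phi(o)\|$. The function $r_N$ is convex and vanishes on the support of $\nu$. Therefore

$$
\mathcal Dr\ge r/2\quad(r\ge\sqrt\eta),\qquad\mathcal Dr_N\ge r_N\quad(r_N>0).\tag{3.13}
$$

This gives $\mathcal Df\ge0$ where $r>3\sqrt\eta$. Elsewhere, $\|\operatorname{grad}\phi\|\le D+1$. The first assertion follows.

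For the second assertion, suppose first that $r(x)\le3\sqrt\eta$ and $r_N(x)\le3s^6$. Put $y=\operatorname{pr}(x)$ and $v=\operatorname{grad}\phi(y)\in T_yN$. Then $|y|\le2\sqrt\eta$.

Transport the normal vector $\mathrm{Exp}_y^{-1}(x)$ in parallel along a curve in $N$ with initial velocity $v$. It stays normal, because $N$ is totally geodesic. Exponentiating gives a curve through $x$ whose velocity $J$ satisfies $d\operatorname{pr}(J)=v$. The vector $J$ is the end value of the Jacobi field from $y$ to $x$ with initial value $v$ and initial derivative zero. The Jacobi equation and Hessian comparison give

$$
\|J-\Gamma v\|\le\bigl(\cosh(\sqrt{|\kappa|}\,r_N)-1\bigr)\|v\|,\qquad\|\operatorname{grad}\phi(x)-\Gamma v\|\le\bigl(1+\sqrt{|\kappa|}(D+1)\bigr)r_N .
$$

Since $\operatorname{pr}$ is nonexpansive, $\|d\operatorname{pr}(\operatorname{grad}\phi(x))-v\|\le Cs^6$, where $C$ depends only on $\kappa$ and $D$. Lemma 3.4 and $\mu\ge3$ now give

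$$
\mathcal D(\Pi\circ\operatorname{pr})(x)\le-\frac{(1-|y|^2)^2}{4}\,\mu\,\partial\Pi(y)+Cs^3\le-\frac{s^2}4.\tag{3.14}
$$

Now let $x$ be any point satisfying the hypothesis. The last term of (3.12) vanishes outside the region just considered. By (3.13), (3.14) and $\Pi\ge0$, every term in the product-rule expansion of $\mathcal DF(x)$ is nonnegative.

If $r\ge2\sqrt\eta$, the first term of (3.12) contributes at least $\sqrt\eta$. If $r_N\ge2s^6$, the second contributes at least $2s^6$. Otherwise, the third contributes at least $s^2/4$. Hence $\mathcal DF(x)\ge s^6$. ∎

Choosing the directions at random gives the lower bound.

**Theorem 3.6.** *Suppose that Assumption 3.1 holds. For every randomized algorithm with $K\le q^\ell-2$ steps, there are $f\in\mathcal F$ and $x\in B(o,D)$ such that, with exact gradients,*

$$
V_K(x)>q^{-3A\cdot8^\ell},
$$

*where $A$ is the absolute constant fixed in Section 3.2. This holds for every batch size. It remains true if each step may query up to $e^q$ different points and receives the value and all derivatives of $f$ at each of them.*

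*Proof.* Draw the directions independently and uniformly from their unit spheres. For a fixed $v\in\mathbb R^m$ and a uniform unit vector $a$, the spherical cap bound [2, Lemma 2.2] gives

$$
\Pr\bigl(\langle a,v\rangle>\gamma|v|\bigr)\le e^{-m\gamma^2/2}=e^{-q^2/2}.\tag{3.15}
$$

Define $f^{(k)}$ by (3.12), with $\Pi^{(k)}$ in place of $\Pi$. Consider an auxiliary run with the same seed, in which step $k$ is answered using $f^{(k)}$. Regard its output as the point of step $K$. The points of step $k$ depend only on the seed, the directions $a_{\tau0}$, and $a^{(1)},\dots,a^{(k)}$.

Let $\mathcal E$ be the event that the directions are incoherent and that, for all $k\le K$ and $p>k$, the projections of the auxiliary points of step $k$ miss $a^{(p)}$. By independence, (3.15) and a union bound,

$$
\Pr(\mathcal E^c)\le(e^q+4)\,q^{2\ell}e^{-q^2/2}\le e^{-q^2/3}.
$$

On $\mathcal E$, the second part of Lemma 3.4 shows by induction on $k$ that the auxiliary run coincides with the run on $f$. Since $K<q^\ell-1$, the projection of the output misses $a^{(q^\ell-1)}$.

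We have $s^{13}\ge q^{-2A\cdot8^\ell}\ge q^{-2Aq}$. For large $q$, Lemma 3.5 therefore gives

$$
\mathbb E[\mathcal Df(x_K)]\ge s^{13}-(D+2)e^{-q^2/3}\ge s^{13}/2>q^{-3A\cdot8^\ell}.
$$

The strict inequality persists for some fixed choice of directions. By (2.1), some $x$ in the support of $\nu$ then has the required value of $V_K(x)$. ∎

### 3.4 Least number of steps over all batch sizes

We now combine the two bounds.

**Theorem 3.7.** *There are absolute constants $c,C>0$ with the following property. Let $D>0$ and $\sigma\ge0$, and let $n$ be sufficiently large in terms of $D$. If $M=\mathbb H^n$ or $M=\mathcal S^n_{++}$, and $\varepsilon=n^{-\beta}$ with $2\le\beta\le n$, then*

$$
n^{c\log\beta}\le\min_{b\ge1}K^\star(\varepsilon,b)\le n^{C\log\beta}.
$$

*Proof.* Both manifolds are symmetric, and the sectional curvature of $\mathcal S^n_{++}$ is at least $-1/2$ [8]. Thus $\Lambda$ depends only on $D$. The dimension of $M$ lies between $n$ and $n^2$, so $\varepsilon=(\dim M)^{-\beta'}$ with $1\le\beta'\le\beta$. For large $n$, both rounded factors in Theorem 3.2 are at most $n^6$. The number of steps is therefore at most

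$$
n^{6(1+\lceil\log_2\beta\rceil)}\le n^{18\log_2\beta}.
$$

For the lower bound, the matrices

$$
\exp\begin{pmatrix}0&v^\top\\v&0\end{pmatrix},\qquad v\in\mathbb R^{n-1},
$$

form a totally geodesic submanifold of $\mathcal S^n_{++}$ with constant curvature $-1/8$ [7, Appendix J]. By homogeneity, such a submanifold passes through $o$.

Dividing the metric of $\mathcal S^n_{++}$ by $8$ makes this curvature $-1$, replaces $D$ by $D/\sqrt8$, and leaves $V_K$ unchanged. A function that is $1$-Lipschitz for the new metric is also $1$-Lipschitz for the original one. In both cases, we may thus assume that $M$ has curvature at least $-4$ and contains a totally geodesic $\mathbb H^{n-1}$ through $o$.

Put

$$
c_1=\min\left\{\frac1{19},\frac1{24A}\right\},\qquad q=\lfloor n^{c_1}\rfloor,\qquad\ell=\max\bigl\{1,\lfloor\log_8\min\{\beta,q\}\rfloor\bigr\}.
$$

For large $n$, Assumption 3.1 holds. Since $8^\ell\le8\beta$, we have $q^{-3A\cdot8^\ell}\ge\varepsilon$. The exact oracle satisfies (C1), so Theorem 3.6 gives $K^\star(\varepsilon,b)\ge q^\ell-1$ for every $b$.

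Finally, $q\ge n^{c_1/2}\ge\beta^{c_1/2}$, and hence $\ell\ge(c_1/4)\log_8\beta$. It follows that $q^\ell-1\ge n^{c\log\beta}$. ∎

Fixing a large $\beta$ and letting $n\to\infty$ shows that no polynomial in $n$ and $\log(1/\varepsilon)$ bounds the number of steps on these manifolds, whatever the batch size. In $\mathbb R^n$, apply Lemma 2.2 with $\Theta_1=B(o,D)$ and $L_t(x)=\langle g_t,x_t-x\rangle$, where $x_t$ is the center of gravity and $g_t$ is the projected batch mean. With the noise estimate in Theorem 3.2, this gives $O(n\log(D/\varepsilon))$ steps for $\varepsilon\le D/2$ and sufficiently large batches.

The reduction in steps also costs little in SFO complexity when $\beta$ is large. Fix $D$ and $\sigma$ in the setting of Theorem 3.7, and use the smallest batch size allowed by Theorem 3.2. Then

$$
K\le\varepsilon^{-O((\log\beta)/\beta)},\qquad Kb=O(K^2\varepsilon^{-2}).
$$

As $\beta\to\infty$, the SFO complexity is at most $\varepsilon^{-2-o(1)}$, which has the same exponent as the bound for RSGD in [21]. The number of steps is only $\varepsilon^{-o(1)}$.

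## 4. Conclusion

We studied the performance measure of Sakai and Iiduka for algorithms with a random output, smooth objectives with bounded gradient, and test points in a ball of fixed radius. On hyperbolic and SPD manifolds, for large $n$ and $2\le\beta\le n$, accuracy $n^{-\beta}$ takes $n^{\Theta(\log\beta)}$ steps at the best batch size. For large $\beta$, this is far below $\varepsilon^{-2}$. However, the polynomial bounds known for Euclidean expected variational inequalities and for geodesically convex minimization do not carry over.

The constants in the two exponents are far apart, and the lower bound is asymptotic in $n$. The sharp constant and the exact order in fixed dimension remain open. Our algorithm also uses exact centers of gravity and minimax weights, and we have not bounded its arithmetic cost.
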